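# NO BETTER CERTIFICATE: LIMITS OF TEST-TIME REGRET CERTIFICATION WITH A PERFECT PREDICTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AIRGraph enforces a predicted partial assignment only after certifying how much objective value it can lose. We ask how far its certificates can be improved. Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, we construct, for every efficiently checkable certificate, arbitrarily large $n$-vertex instances whose lower bounds hold for all commitments simultaneously. An unbounded predictor may choose the commitment and supply a proof.

For unweighted Vertex Cover, the certified loss is at least the smaller of $n^{1/2-\varepsilon}$ and the independence number of the forced set. AIRGraph's local linear program is therefore unbeatable on these graphs for bipartite forced sets up to that size. The exponent $1/2$ in the lower bound is tight. For weighted signed MaxCut, no region of at most $n^{1-\varepsilon}$ vertices is certified below $1-\varepsilon$ times AIRGraph's joint bound. For every fixed approximation factor, a second family makes the acceptance gate reject all commitments on at most $\delta n$ vertices, including those copied from an optimum. At factor $1/2$, a semidefinite certificate always accepts some commitment on at most $0.38n+2$ vertices. The complexity assumption is necessary in our model.

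## 1 INTRODUCTION

A learned model can shrink a hard optimization problem by fixing some of its variables. AIRGraph (Anonymous, 2026) measures the cost of such a commitment by its *augmented-instance regret* (AIR), the resulting change in the optimum. It computes a safe upper bound on AIR and accepts the commitment when a repair credit outweighs that bound. Its certificates rest on local exchanges, which alter an unknown optimum near the committed vertices and charge the worst possible cost.

There appears to be much room for improvement. A certificate could inspect the whole graph, solve a semidefinite program, or check a proof written by the predictor. Ordinary NP-hardness says little against this hope. Attaching a hard instance to one vertex makes that vertex difficult to certify, but the predictor can commit somewhere else, such as a pendant edge. A useful lower bound must leave the predictor no such choice, even inside the gadgets of the reduction.

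Our question is: *if a perfect predictor chooses both the commitment and its proof, can it always beat the local bounds somewhere?* Under a standard assumption, and in the ranges below, it cannot.

**Contributions.** All lower bounds assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. They hold on infinitely many instances, which depend on the certificate.

(1) **An exact limit for Vertex Cover.** No certificate beats the integral local exchange bound while that bound is at most $n^{1/2-\varepsilon}$. Conversely, every graph with an edge has a commitment of size at most $2\sqrt n+1$ on which the bound can be beaten. Both statements transfer to Maximum Independent Set.

(2) **A sharp limit for signed MaxCut.** No certificate improves the joint bound by a factor $1-\varepsilon$ on any region of at most $n^{1-\varepsilon}$ vertices, under any labeling.

(3) **A linear threshold for the signed MaxCut gate.** For every fixed approximation factor, the gate can be forced to reject all commitments below a constant fraction of the graph. This includes the factor $1/2$ used in AIRGraph's experiments, where approximation itself is trivial.

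Section 2 discusses earlier work. Sections 3–4 give the framework and the lower bounds, and Section 5 examines their tightness. Appendix A contains all proofs.

## 2 RELATED WORK

**Safe variable fixing.** Persistency rules identify decisions with zero loss (Nemhauser & Trotter, 1975; Lange et al., 2019). Rodríguez-Heck et al. (2019) show that persistency fails for a broad class of strengthened stable-set relaxations. Li & Hai (2026) note that a perfect prediction cannot always come with an optimality proof unless $\mathrm{coNP}\subseteq\mathrm{NP}$. These limitations concern particular relaxations or complete solutions. Ours apply to every efficient verifier and quantify the loss it must report for each partial assignment.

**Hardness of approximation.** Recent preprints establish NP-hardness below factor two for Vertex Cover and above the Goemans–Williamson constant for MaxCut (OpenAI, 2026a;b). Antoniadis et al. (2025) prove lower bounds in terms of prediction error. Sheldon & Young (2013) show that approximating a witness in Hamming distance is hard. Here the predictor may already know an optimum, and the gate fails even at factors that are easy to achieve. We use none of these hardness results.

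**Borrowed techniques.** Theorem 3.2 runs the advisor argument of Amir et al. (2003) nondeterministically; see also Ogihara (1995). We claim no novelty for that argument. We also use conflict graphs (Feige et al., 1996), the degree-two short code (Barak et al., 2015), a weak form of the theorem of Friedgut et al. (2002), and the greedy procedure of Kleitman & Winston (1982). The new part is the construction of instances whose own gadgets offer no easy commitment.

## 3 LOWER-BOUND FRAMEWORK

All instances have integer weights. For a feasible commitment $T$, let $\mathrm{AIR}_I(T)=|\mathrm{OPT}(I\mid T)-\mathrm{OPT}(I)|$.

**Definition 3.1 (Certificate system).** *A certificate system is a language in $\mathrm{NP/poly}$ consisting of triples $(I,T,u)$, with $u$ an integer, each of which satisfies $\mathrm{AIR}_I(T)\le u$. We write $U_I(T)$ for the least accepted $u$, or $\infty$ if there is none.*

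Every safe polynomial-time certificate gives such a system after rounding down. The definition also allows a polynomial-length witness, such as an incumbent, a dual solution, or a chain of conditional certificates. Polynomial advice covers trained parameters in the verifier.

A *query* of order $m$ is a pair $q=(H,\theta)$, where $H$ is a graph on $[m]$ and $\theta\in[m]$. Its answer $\chi(q)$ is $1$ if the independence number $\mathrm{mis}(H)$ is at least $\theta$, and $0$ otherwise. Let $\mathcal Q_m$ be the set of these queries, and apply $\chi$ to tuples coordinatewise.

**Theorem 3.2 (Simultaneous transfer).** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $r=r(m)$ be polynomially bounded. Suppose that, for all large $m$, polynomial-size circuits compute*

- *an instance $I(\mathbf q)$ from each $\mathbf q\in\mathcal Q_m^r$, and*
- *a vector $b\in\{0,1\}^r$ and a number $L$ from each $(\mathbf q,T,\kappa)$, where $\kappa$ is a hint of polynomial length,*

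*such that*
$$\chi(\mathbf q)=b\quad\Longrightarrow\quad \mathrm{AIR}_{I(\mathbf q)}(T)\ge L.\tag{1}$$
*Then, for every certificate system and infinitely many $m$, some $\mathbf q\in\mathcal Q_m^r$ satisfies $U_{I(\mathbf q)}(T)\ge L(\mathbf q,T,\kappa)$ for all $T$ and $\kappa$.*

It thus suffices to name, for each commitment, one list of answers that would make it costly. Any smaller certified bound would rule that list out.

## 4 GRAPH-PROBLEM LOWER BOUNDS

### 4.1 Vertex Cover

A commitment $T=(A,B)$ puts $A$ in the cover and keeps a disjoint independent set $B$ out. Its forced set is $F=A\cup N(B)$. For an unweighted graph, with $\tau$ denoting the cover number, define
$$U^{\rm int}(T)=|F|-\tau(G[F])=\mathrm{mis}(G[F]).$$
This bound is safe, because replacing an optimum $S$ by $(S\setminus B)\cup F$ adds only the independent set $F\setminus S$.

AIRGraph's certificate $U^{\rm local}(T)$ is the positive part of $|F|$ minus the least mass placed on $F\cup B$ by a fractional cover whose Nemhauser–Trotter coordinates are fixed. If $G[F]$ is bipartite, that mass is at least $\tau(G[F])$, so $U^{\rm local}\le U^{\rm int}$.

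**Theorem 4.1 (Exact local limit).** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every certificate system and $\varepsilon\in(0,1/2)$, there are unweighted $n$-vertex graphs $G$, for infinitely many $n$, such that*
$$U_G(T)\ge\min\{U^{\rm int}(T),\,n^{1/2-\varepsilon}\}\qquad\text{for every }T.$$
*In particular, $U_G(T)\ge U^{\rm local}(T)$ whenever $G[F]$ is bipartite and $|F|\le n^{1/2-\varepsilon}$. Each of these graphs has a commitment with zero AIR and $U^{\rm int}\ge n^{1/2-\varepsilon}$.*

The construction has many banks of queries, and each bank can demand any literal in the instance. Whichever banks a commitment touches, enough others remain to make it costly (Appendix A.2).

### 4.2 Maximum Independent Set

Complementing a cover preserves additive regret (Anonymous, 2026, Theorem 4.5).

**Corollary 4.2 (Transfer to independent sets).** *Under the same assumption, Theorem 4.1 holds for Maximum Independent Set, with $B$ fixed in the solution and $A$ fixed out.*

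### 4.3 Signed MaxCut/Max-2Lin

Each weighted edge asks for equal or for opposite labels. A commitment $(W,\widehat x)$ fixes the labels on $W$ up to a common flip. Let $P_W$ and $N_W$ be the internal edges that it satisfies and violates. For $S\subseteq W$, let $d(S)$ be the weight from $S$ to $V\setminus W$, and let $\delta_W(S)$ be the edges between $S$ and $W\setminus S$. AIRGraph's strongest and cheapest bounds are
$$U_W^{\rm joint}=\max_{S\subseteq W}\big\{w(N_W\cap\delta_W(S))-w(P_W\cap\delta_W(S))+\min\{d(S),d(W\setminus S)\}\big\},$$
$$U_W^{\rm cheap}=w(N_W)+d(W)/2.$$
Write $\deg S$ for the sum of the weighted degrees in $S$. Comparing terms gives
$$U_W^{\rm joint}\le\beta(W):=\max_{S\subseteq W}\min\{\deg S,\deg(W\setminus S)\}.$$
The bound $\beta(W)$ ignores the predicted labels altogether.

**Theorem 4.3 (Sharp regional limit).** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every certificate system and $\varepsilon\in(0,1)$, there are signed $n$-vertex instances, for infinitely many $n$, with polynomially bounded weights and no isolated vertices, such that*
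$$U_G(W,\widehat x)\ge(1-\varepsilon)\beta(W)\ge(1-\varepsilon)U_W^{\rm joint}$$
*for every $W$ with $|W|\le n^{1-\varepsilon}$ and every $\widehat x$.*

Almost all of the weight at a small region goes to neighbors that can be steered separately by query answers. They can therefore pull two halves of the region toward opposite orientations (Appendix A.3).

With a factor-$\alpha$ residual solver, AIRGraph's gate accepts when $(1-\alpha)C_W>\alpha U$, where $C_W=w(P_W)$.

**Theorem 4.4 (Rejection up to linear size).** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every $\alpha\in(0,1]$ there is $\delta>0$ with the following property. For every certificate system there are signed $n$-vertex instances, for infinitely many $n$, with polynomially bounded weights, on which every commitment with $|W|\ge2$ satisfies*

1. *$U_G(W,\widehat x)\ge\delta\,U_W^{\rm cheap}$, and*
2. *$(1-\alpha)C_W<\alpha\,U_G(W,\widehat x)$ if $|W|\le\delta n$.*

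A single vertex has $C_W=0$ and is never accepted. The proof uses an expander with many nearly tied, locally stable assignments. Each leaves a small zone free, and that zone stores a proof that can break the tie. Every commitment conflicts substantially with one of these assignments outside its free zone (Appendix A.4).

## 5 TIGHTNESS

The results in this section need no unproved assumption.

### 5.1 Can the Vertex Cover range be extended?

**Proposition 5.1 (Square-root improvement).** *There is a certificate system under which every unweighted $n$-vertex graph with an edge has a nonempty independent set $J$ with $|J|\le2\sqrt n+1$ and $U_G(J,\varnothing)\le|J|-1$.*

Here $U^{\rm int}=|J|$, so the exponent $1/2$ in Theorem 4.1 is optimal.

### 5.2 When does the MaxCut gate open?

**Proposition 5.2 (Acceptance at linear size).** *There is a certificate system under which every signed instance of positive total weight has a commitment with $|W|\le0.38n+2$ that passes the gate at $\alpha=1/2$.*

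### 5.3 Is the assumption needed?

**Proposition 5.3 (Necessity).** *If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, some certificate system has $U_I(T)=\mathrm{AIR}_I(T)$ for all $I$ and $T$.*

Each theorem in Section 4 forces a positive bound on a zero-regret commitment. Its conclusion is therefore equivalent to its complexity assumption.

## 6 DISCUSSION AND CONCLUSION

**What the bounds show.** Better predictions cannot remove the limits above, since the predictor may already be optimal. On the instances of Theorem 4.4, the better of any certificate and the cheap bound is proportional to $|W|$ up to constant factors. This is a worst-case counterpart to the finding of Anonymous (2026) that a size rule reproduces their gate on unperturbed predictions.

**Scope and limitations.** The instances are artificial and $\delta$ is small, so stronger certificates may still help in practice. The MaxCut results use signs and weights. The Vertex Cover graphs contain triangles, and we do not show that the Vertex Cover gate rejects every small commitment. We leave open whether the factor $1-\varepsilon$ in Theorem 4.3 extends to regions of linear size.

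**Conclusion.** Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, a certificate that substantially improves on local exchange for small commitments must rely on properties of its inputs. For signed MaxCut, even a perfect predictor may have to commit a constant fraction of the graph before the gate accepts anything.

## A PROOFS

Throughout, $m$ is large compared with all fixed parameters.

### A.1 Transfer proof and query gadget

*Proof of Theorem 3.2.* A *$j$-excluder* is a nondeterministic circuit that relates every $\mathbf q\in\mathcal Q_m^j$ to at least one vector in $\{0,1\}^j$, and never to $\chi(\mathbf q)$.

Suppose the conclusion fails. Then, for all large $m$, every $\mathbf q$ has some $T$, $\kappa$ and accepted bound $u<L$. Guessing these together with the witness and computing $b$ gives, by (1), a polynomial-size $r$-excluder.

Given a $j$-excluder, say that $z\in\mathcal Q_m$ *helps* $\mathbf q\in\mathcal Q_m^{j-1}$ if $(z,\mathbf q)$ is related to some vector $(\chi(z),b')$. In that case $b'\ne\chi(\mathbf q)$. Start with $X=\mathcal Q_m^{j-1}$. While $X$ is nonempty and some $z$ helps at least a third of it, record $(z,\chi(z))$ and delete the tuples that $z$ helps. Since $|\mathcal Q_m|\le2^{m^2}$, this takes $O(rm^2)$ steps.

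If $X$ becomes empty, we obtain a $(j-1)$-excluder by guessing a recorded pair and calling the $j$-excluder once. The size grows additively by a fixed polynomial. No $0$-excluder exists. So, for some polynomial-size excluder, the process stops at a nonempty $X$ of which every $z$ helps less than a third.

Sample $18m^2$ tuples independently from $X$. By Hoeffding's inequality, a fixed $z$ helps at least half of them with probability at most $e^{-m^2}$. Fix a sample for which no $z$ does.

On input $z$, guess and verify one related vector for $(z,\mathbf q)$ for each sampled $\mathbf q$. Such vectors exist. However they are chosen, more than half begin with $1-\chi(z)$. Accepting when the majority begin with $1$ recognizes exactly the queries with answer $0$. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, a contradiction. □

**Lemma A.1 (Query gadget).** *For $q=(H,\theta)$, a switch bit $s$, and inner bits $y_1,\dots,y_m$, let*
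$$P_q(s,y)=(4s-2)\sum_i y_i-(2\theta-1)s-4\sum_{ij\in E(H)}y_iy_j.$$
*Every maximizer has $s=\chi(q)$. If $\chi(q)=0$, the only maximizer is zero. The absolute values of the coefficients sum to at most $8m^2$.*

*Proof.* With $s=0$, the maximum is $0$ and is attained only at $y=0$. With $s=1$, deleting an endpoint of a selected edge increases the value, so the maximum is $2\,\mathrm{mis}(H)-2\theta+1$. The coefficient sum is at most $2m^2+6m$. □

### A.2 Vertex Cover proof

*Proof of Theorem 4.1.* Fix a large integer $C$, and put
$$k=m^C,\qquad Q=km^4,\qquad h=\lceil(C+6)\log_2m\rceil.$$

**Construction.** Arrange $r=Qh$ query gadgets, on disjoint variables, into $Q$ *banks* of $h$ gadgets. There are $2Qh(m+1)<2^h$ literals. Give each literal a distinct nonzero *address* in $\{0,1\}^h$.

A *term* is a consistent conjunction of literals. Each bank owns the following multiset of terms.

- For each of its gadgets, it owns at most $16m^2$ terms whose indicators sum to $P_q$ plus a constant. Use repetition for the coefficients, and the identities $-y=\bar y-1$ and $-yz=\bar y+y\bar z-1$ for negative monomials.
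- For each $a\in\{0,1\}^h$, it owns the *address term* "this bank's switches equal $a$, and the literal with address $a$ is true." Drop the second condition if no literal has address $a$. Omit the term if it is contradictory.

The *score* of a bank is its number of true terms. At most one address term is true, so the score lies in $[0,\Lambda]$, where $\Lambda=16hm^2+1$.

Let $G$ have one vertex per term, with an edge between terms that contain opposite literals. A set of terms is independent exactly when one assignment satisfies them all. We have $Q\le n\le m^{2C+11}$, so $k\ge n^{1/2-\varepsilon}$ when $C$ is large.

**Choice of answers.** The hint is an independent set $J\subseteq F$ with $|J|\le k$, and $L=|J|$. Invalid hints receive $L=0$.

Let $\xi$ make all literals occurring in $J$ true and set all other variables to zero. A term of $J$ *touches* the banks whose variables it mentions, of which there are at most two. For $t\in J$, let $Y_t$ contain all variables of the banks that $t$ touches. Add to $Y_t$ the variables that these banks address under $\xi$. Then $|Y_t|\le2h(m+1)+2$, and $Y_t$ meets at most four banks.

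For each $t\in J$ and $v\in Y_t$, reserve $2\Lambda+1$ banks. Choose all reserved banks distinct and disjoint from every $Y_{t'}$. This is possible because only $O(km^3\log^2m)<Q$ banks are involved. In a bank reserved for $(t,v)$, let $b$ spell the address of the literal on $v$ that is true under $\xi$. Set $b=0$ elsewhere.

**Regret.** Suppose $\chi(\mathbf q)=b$. Let $x^\star$ maximize each gadget in the reserved banks and equal $\xi$ elsewhere. Every untouched bank then has all its gadgets maximized and a true address term. It therefore has its largest possible score.

Take any assignment $x$. Call $t\in J$ *disturbed* if $x$ differs from $\xi$ on $Y_t$, and let $j$ be the number of disturbed terms. Compare $x$ with $x^\star$.

- A bank touched by an undisturbed term has the same score. So the touched banks gain at most $2j\Lambda$ in total.
- If $x_v\ne\xi_v$, every bank reserved for $(t,v)$ loses at least one. Either one of its switches differs from $b$, and Lemma A.1 applies, or it has no true address term.

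Hence the total score of $x$ is at most that of $x^\star$ minus $j$. Since $x$ satisfies at least $|J|-j$ terms of $J$, it satisfies at most $\mathrm{mis}(G)-|J|$ terms outside $J$. Every cover obeying $T$ contains $J$, so
$$\mathrm{AIR}_G(T)\ge\mathrm{mis}(G)-\mathrm{mis}(G-J)\ge|J|.$$
Theorem 3.2 gives the lower bound.

For the last assertion, take an optimal assignment and a literal that it makes false. The address terms for this literal in the other $Q-1\ge k$ banks are independent and all false. Forcing them into the cover has zero regret. □

### A.3 MaxCut regional proof

In this subsection and the next, labels are spins $x_v\in\{\pm1\}$. Put $a_{uv}=w_{uv}$ for an equality edge and $a_{uv}=-w_{uv}$ otherwise. The *energy* $\mathcal E(x)=\sum_{uv}a_{uv}x_ux_v$ is twice the objective minus a constant. A commitment requires $x_W=\pm\widehat x$.

*Proof of Theorem 4.3.* Fix an integer $C\ge46/\varepsilon$. Put $r=m^C$ and $k=m^{C-44}$. Take a root $o$ and $r$ gadgets, each with one switch and $m$ inner vertices. Then $n\le m^{C+2}$ and $k\ge n^{1-\varepsilon}$.

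**Gadget edges.** Interpret $(1-x_ox_v)/2$ as the bit at $v$, and add $4m^9P_{q_j}$ to the energy for each gadget $j$, dropping constants. This creates edges with integer weights, of total weight at most $32m^{11}$ per gadget. The coupling between the root and a switch is $m^9(4\theta-4m-2)\ne0$, so $\deg o\ge r$.

**Random edges.** Add a unit-weight graph $\Gamma$ between different gadgets. Join two switches with probability $m^{14}/r$, and a switch to an inner vertex with probability $m^{12}/r$. Give each edge a uniform sign, with all choices independent. Let $\sigma(X)$ be the sum of the signs of the $\Gamma$-edges leaving $X$. With probability $1-o(1)$, the following hold in $\Gamma$.

- **(R1)** Within factors $1\pm\frac12$, each switch has $m^{14}$ switch neighbors and $m^{13}$ inner neighbors, and each inner vertex has $m^{12}$ neighbors. In particular, each gadget meets at most $2m^{14}$ edges.
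- **(R2)** Every vertex set $X$ has $|\sigma(X)|\le m^{7.5}|X|$.
- **(R3)** Any $t\le r/m^{15}$ gadgets span at most $mt$ edges.
- **(R4)** If $|W|\le k$, at most $m|W|$ edges join $W$ to outside switches that have two or more neighbors in $W$.

Property (R1) follows from Chernoff's bound. For (R2), the variance is at most $2m^{14}|X|$, so Bernstein's inequality bounds the failure probability by $2e^{-m|X|/5}$. For (R3), the mean is at most $t^2m^{14}/r\le t/m$, so the failure probability is at most $(e/m^2)^{mt}$.

For (R4), let $N_u$ count the neighbors in $W$ of a switch $u\notin W$. These counts are independent and satisfy $\Pr[N_u=i]\le\mu^i/i!$, where $\mu=|W|m^{14}/r\le m^{-30}$. Thus
$$\mathbb E\exp\Big(\sum_uN_u\mathbf 1[N_u\ge2]\Big)\le(1+8\mu^2)^r\le e^{|W|},$$
and the failure probability is at most $e^{-(m-1)|W|}$.

There are at most $n^t$ sets of size $t$, and $\log n=O(\log m)$, so all union bounds succeed. Fix such a $\Gamma$ as advice. Every weighted degree is at least $m^{12}/2$, so
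$$\beta(W)\ge m^{12}|W|/6\qquad\text{when }|W|\ge2.\tag{2}$$

**Choice of answers.** Let $2\le|W|\le k$; other regions receive $L=0$. Degrees are polynomially bounded integers, so dynamic programming finds a partition $W=S\sqcup S'$ attaining $\beta(W)$. If $o\in W$, name the sides and orient $\widehat x$ so that $o\in S'$ and $\widehat x_o=1$. Define targets $t_v=-\widehat x_v$ on $S$ and $t_v=\widehat x_v$ on $S'$.

Let $\mathcal T$ be the set of gadgets meeting $W$. A switch $u$ outside $\mathcal T$ is *private* if it has exactly one $\Gamma$-neighbor $v$ in $W$. For its gadget $j$, choose $b_j$ so that $(-1)^{b_j}=a_{uv}t_v$. Set all other answers to zero. Let $\mathcal A$ consist of $\mathcal T$ and the gadgets with private switches. By (R1), $|\mathcal A|\le2m^{14}|W|$.

**Few gadgets deviate.** Suppose $\chi(\mathbf q)=b$. Let $y$ be a best assignment obeying the commitment, with $y_o=1$. Let $\Delta$ be the set of gadgets outside $\mathcal T$ whose polynomial is not maximized by $y$. Reset them to maximizers, obtaining $y'$. This preserves the commitment and gains at least $4m^9|\Delta|$ in gadget energy.

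Let $Z$ and $Z'$ be the sets of negative vertices of $y$ and $y'$. By Lemma A.1, $Z'$ lies in the gadgets of $\mathcal A$. The $\Gamma$-energy of $y$ is a constant minus $2\sigma(Z)$. Split both $Z$ and $Z'$ into $Z\cap Z'$ and a remainder. Applying (R2) to the remainders gives
$$|\sigma(Z)-\sigma(Z')|\le m^{7.5}(m+1)|\Delta|+2e_0,$$
where $e_0$ counts the $\Gamma$-edges between $Z\cap Z'$ and $Z\triangle Z'$.

We claim that $e_0\le m(|\mathcal A|+|\Delta|)$. If $|\Delta|\ge2m^{14}|\mathcal A|$, this follows from (R1). Otherwise $|\mathcal A\cup\Delta|\le6m^{28}k\le r/m^{15}$, and it follows from (R3). Optimality of $y$ now gives
$$4m^9|\Delta|\le2m^{7.5}(m+1)|\Delta|+4m(|\mathcal A|+|\Delta|).$$
Therefore $|\Delta|\le4m^6|W|$.

**Regret.** Since $y_W=\pm\widehat x$, one side $R\in\{S,S'\}$ has $y_v=-t_v$ throughout. Our normalization ensures $o\notin R$. Every $\Gamma$-edge from $R$ to a private switch outside $\Delta$ is violated by $y$. The remaining contributions to $\deg R$ are bounded as follows.

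| Edges | Contribution at most |
|---|---|
| Gadget edges | $32m^{11}\lvert W\rvert$ |
| $\Gamma$-edges to inner vertices, by (R1) | $3\deg R/m$ |
| $\Gamma$-edges to switches in $\mathcal T$, by (R3) | $2m\lvert W\rvert$ |
| $\Gamma$-edges to other non-private switches, by (R4) | $m\lvert W\rvert$ |
| $\Gamma$-edges to private switches in $\Delta$ | $4m^6\lvert W\rvert$ |

By (2) and $\deg R\ge\beta(W)$, these total at most $201\deg R/m$. Flipping $R$ therefore raises the objective by at least $(1-402/m)\beta(W)$. Apply Theorem 3.2 with this value of $L$. Regions with $|W|\le1$ have $\beta(W)=0$. □

### A.4 MaxCut gate proof

We use the following form of the PCP theorem (Arora et al., 1998; Berman & Karpinski, 1999). Let $\nu(H)$ be the least fraction of the edges of $H$ left uncut by a bipartition. There are absolute constants $\nu_0<\nu_1$ and $\Delta_0$ such that distinguishing $\nu(H)\le\nu_0$ from $\nu(H)\ge\nu_1$ is NP-hard for graphs with degrees between $1$ and $\Delta_0$.

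Fix $\lambda=2^{-j}\le\alpha/80$. Put $s=\lceil C\sqrt{\log_2m}\rceil$ for a large absolute constant $C$. The vertex set $V$ consists of the functions $\mathbb F_2^s\to\mathbb F_2$ of degree at most two that vanish at zero. Thus $n=2^{s(s+1)/2}=m^{C^2/2+o(1)}$, while $2^s=m^{o(1)}$. For $p\in\mathbb F_2^s$, let $e_p(f)=(-1)^{f(p)}$.

Let $g$ be the product of two independent uniform affine functions. Define symmetric operators
$$(\mathsf A_1x)(f)=\mathbb E_g(-1)^{g(0)}x(f+g+g(0)),\qquad(\bar{\mathsf A}_1x)(f)=\mathbb E_g\,x(f+g+g(0)),$$
and put $\mathsf A=\mathsf A_1^j$ and $\bar{\mathsf A}=\bar{\mathsf A}_1^j$. The matrix $\bar{\mathsf A}$ is stochastic, and $|\mathsf A|\le\bar{\mathsf A}$ entrywise.

**Lemma A.2 (Base graph).**

*(a) The vectors $e_p$ are orthogonal and satisfy $\mathsf Ae_p=\lambda e_p$. All remaining eigenvalues of $\mathsf A$, and all nontrivial eigenvalues of $\bar{\mathsf A}$, lie in $[0,\lambda^2]$.*

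*(b) Every entry of $\bar{\mathsf A}$ is at most $3\cdot2^{-s}$.*

*(c) There is $\eta=\eta(\lambda)>0$ such that $x^\top\mathsf Ax\le(1-\eta)\lambda n$ whenever $x\in\{\pm1\}^V$ has Hamming distance more than $\lambda^2n$ from every $\pm e_p$.*

*Proof.* (a) Every character of $V$ has the form $\prod_{p\in S}e_p$. Since $e_0\equiv1$, we may choose the parity of $|S|$. The matrix $K=\sum_{p\in S}(1,p)(1,p)^\top$ over $\mathbb F_2$ determines the character, and
$$\mathbb E_g(-1)^{\sum_{p\in S}g(p)}=2^{-\operatorname{rank}K}.$$
For odd $|S|$, this is the eigenvalue of $\mathsf A_1$. Here $K_{00}=1$, so the rank is positive. It equals one exactly when $K=(1,p)(1,p)^\top$ for some $p$.

For even $|S|$, it is the eigenvalue of $\bar{\mathsf A}_1$. Here $K_{00}=0$ and $K_{ii}=K_{0i}$, so $K=uu^\top$ forces $u=0$. Every nontrivial character therefore has rank at least two.

(b) The matrix $\bar{\mathsf A}_1$ is positive semidefinite with constant diagonal $\Pr[g\text{ is constant}]$, which thus bounds all its entries. A constant product requires linearly dependent linear parts, an event of probability at most $3\cdot2^{-s}$. Taking powers only averages entries.

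(c) Use normalized $L^q$ norms. Suppose $x^\top\mathsf Ax>(1-\eta)\lambda n$, and let $\phi=\sum_pa_pe_p$ be the projection of $x$ onto the span of the $e_p$. By (a), $\|x-\phi\|_2^2\le2\eta$.

The degree-two Reed–Muller code has dual distance eight, so products of two, four or six distinct $e_p$ have mean zero. As for sums of independent signs, it follows that
$$\mathbb E\phi^4=3\Big(\sum a_p^2\Big)^2-2\sum a_p^4,\qquad\mathbb E\phi^6\le15.$$
Cauchy–Schwarz gives $\|x-\phi\|_4^4\le\|x-\phi\|_2\|x-\phi\|_6^3=O(\sqrt\eta)$. As $\eta\to0$, both $\mathbb E\phi^4$ and $\sum a_p^2$ tend to one, uniformly in $s$. Hence $\sum a_p^4$ and $\max_p|a_p|$ also tend to one. Since $a_p=\mathbb E[xe_p]$, a small enough $\eta$ puts $x$ within distance $\lambda^2n$ of some $\pm e_p$. □

*Proof of Theorem 4.4.* Choose a rational constant $\zeta>0$ sufficiently small in terms of $\lambda$ and $\eta$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

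**Free zones.** Let $c(p)\in\mathbb F_2^4$ be the first four coordinates of $p$. Let $\mathcal L\subset V$ be the sixteen linear forms in these coordinates, and call its cosets *blocks*. Define
$$(\Pi_cx)(f)=\frac1{16}\sum_{l\in\mathcal L}(-1)^{l(c)}x(f+l).$$
This operator acts within blocks, commutes with $\mathsf A$ and $\bar{\mathsf A}$, and satisfies $\Pi_ce_p=\mathbf 1[c=c(p)]\,e_p$.

Independently assign each block to at most one of sixteen zones $Z_c$, choosing each zone with probability $\zeta/16$. Put $Z=\bigcup_cZ_c$. Define a symmetric matrix $M$ by
$$M_{ff'}=\begin{cases}\mathsf A_{ff'}&\text{if }f,f'\notin Z,\\ (\mathsf A(I-\Pi_c))_{ff'}&\text{if one lies in }Z_c\text{ and the other outside }Z,\\ 0&\text{if }f,f'\in Z.\end{cases}$$
A *$p$-state* is a spin vector that equals $e_p$ everywhere outside $Z_{c(p)}$, or the negative of such a vector. The operator $I-\Pi_{c(p)}$ annihilates the restriction of $e_p$ to $V\setminus Z$. Therefore
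$$x^\top Mx=e_p^\top Me_p\qquad\text{for every }p\text{-state }x.\tag{3}$$

With probability $1-o(1)$, the zones have the following properties.

- **(Z1)** Each zone contains at least $\zeta n/512$ blocks.
- **(Z2)** Each row of $\bar{\mathsf A}$ has mass at most $2\zeta$ on $Z$. Averaging over rows gives $|Z|\le2\zeta n$.
- **(Z3)** The numbers $e_p^\top Me_p$ differ from one another by $o(n)$.

Chernoff's bound gives (Z1). By Lemma A.2(b) and Hoeffding's inequality, a row violates (Z2) with probability $\exp(-\Omega(\zeta^22^s))=o(1/n)$.

For (Z3), write $e_p^\top Me_p=\sum_{f,f'}\mathsf A_{ff'}e_p(f)e_p(f')\omega_{ff'}$. Here $\omega_{ff'}$ indicates that neither vertex lies in $Z_{c(p)}$ and at least one lies outside $Z$. For vertices in different blocks, its mean is a constant $\bar\omega$ independent of $p$. Pairs within a block contribute $o(n)$ by Lemma A.2(b). So the sum has mean $\bar\omega\lambda n+o(n)$. Reassigning one block changes it by at most $32$. McDiarmid's inequality and a union bound over $p$ prove (Z3). Fix such zones as advice.

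**Breaking the tie.** Index $r=2^s$ queries by the points $p$. For each $c$ and each nonconstant affine function $\ell$, apply the PCP reduction to the statement

> some $p$ with $c(p)=c$ and $\ell(p)=0$ has $\chi(q_p)=1$.

This gives a graph $H_{c,\ell}$ with $\nu\le\nu_0$ if the statement is true and $\nu\ge\nu_1$ otherwise. Its size is $m^{O(1)}$, with exponent independent of $C$. Put $t=\lfloor\zeta n2^{-s}/10^4\rfloor$. For large $C$, taking disjoint copies makes each edge count $(1-o(1))t$ and at most $t$.

Allocate one block of $Z_c$ to each vertex of $H_{c,\ell}$ and four blocks to each edge, all distinct. This uses at most $6t2^{s+1}$ blocks per zone, which (Z1) permits. The *value* of such a block is $(\Pi_cx)(f)$ at a fixed representative $f$. It lies in $[-1,1]$ and can attain both endpoints.

Also allocate to each edge a pair of vertices $f$ and $f'=f+\ell+\ell(0)$ outside $Z$, with all pairs disjoint. A greedy choice works, since each $\ell$ offers $n/2$ disjoint pairs and only $O(\zeta n)$ vertices are unavailable.

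For an edge of $H_{c,\ell}$, let $y,y'$ be the values of its endpoint blocks and $z\in[-1,1]^4$ the values of its own blocks. Form the quadratic term $z^\top\mathsf Hu$, where
$$u=\big((-1)^{\ell(0)}x(f),\,x(f'),\,y,\,y'\big),\qquad \mathsf H=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$
Let $\Phi(x)$ be the sum of these terms. Each spin has total absolute coefficient $O(1)$ in $\Phi$. Our instance is defined, up to an additive constant, by the energy
$$\mathcal E(x)=x^\top Mx+\zeta\Phi(x)=:x^\top M'x,$$
with $M'$ symmetric. Its edge weights are $2|M'_{ff'}|$. They have a polynomially bounded common denominator, which we clear at the end.

We next maximize $\Phi$ over $p$-states. Terms with $c\ne c(p)$ vanish, because their $z$ is zero. In the other terms, $u_1u_2=(-1)^{\ell(p)}$. By multilinearity, we may take all block values to be $\pm1$. For $u\in\{\pm1\}^4$,
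$$\max_zz^\top\mathsf Hu=\|\mathsf Hu\|_1=6-2u_1u_2u_3u_4.$$
If $\ell(p)=1$, every edge scores $8$ when all endpoint values agree. If $\ell(p)=0$, cut edges score $8$ and uncut edges score $4$. Hence
$$\max_{p\text{-states}}\Phi=t\sum_\ell\big(8-4\cdot\mathbf 1[\ell(p)=0]\,\nu(H_{c(p),\ell})\big)+o(n).\tag{4}$$

Suppose that $p^\star$ is the only point with answer $1$, and let $p\ne p^\star$. Exactly $2^s-1$ of the functions $\ell$ vanish at any given point. If $c(p)\ne c(p^\star)$, all penalties in (4) have $\nu\le\nu_0$ for $p^\star$ and $\nu\ge\nu_1$ for $p$. If $c(p)=c(p^\star)$, the common penalties cancel, and the same comparison holds for the $2^{s-1}$ that remain on each side. With (3) and (Z3), this gives
$$\max\mathcal E-\mathcal E(x)=\Omega(\zeta^2n)\qquad\text{for every }p\text{-state }x\text{ with }p\ne p^\star.\tag{5}$$

**Stability.** Put $\bar M=\bar{\mathsf A}(I+\Pi_0)$. Entrywise, it dominates $|\mathsf A|$, $|\mathsf A(I-\Pi_c)|$ and $|M|$. Its row sums are $2$, its nontrivial eigenvalues lie in $[0,2\lambda^2]$, and each row has mass at most $4\zeta$ on $Z$. We obtain three estimates.

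First, $M$ and $\mathsf A$ differ only on pairs that meet $Z$. So every spin vector satisfies
$$|\mathcal E(x)-x^\top\mathsf Ax|=O(\zeta n).\tag{6}$$
Second, the eigenvalue bound shows that, for $|X|\le\lambda^2n$,
$$\sum_{f,f'\in X}|M'_{ff'}|\le\big(2|X|/n+2\lambda^2+O(\zeta)\big)|X|\le5\lambda^2|X|.\tag{7}$$
Third, for a $p$-state $x$ and $f\notin Z_{c(p)}$,
$$x(f)\,(M'x)(f)\ge\lambda-O(\zeta).\tag{8}$$
Indeed, outside the columns in $Z$, row $f$ of $M$ agrees with that of $\mathsf A$ or of $\mathsf A(I-\Pi_c)$ for some $c\ne c(p)$. Both operators send $e_p$ to $\lambda e_p$. The columns in $Z$ and the form $\zeta\Phi$ contribute $O(\zeta)$.

If $x$ has distance more than $\lambda^2n$ from every $\pm e_p$, then (6) and Lemma A.2(c) give
$$\max\mathcal E-\mathcal E(x)\ge\eta\lambda n/2.\tag{9}$$
Otherwise, after a global flip, $x$ is within distance $\lambda^2n$ of some $e_p$. Let $X$ be its set of disagreements with $e_p$ outside $Z_{c(p)}$. Flipping $X$ gives a $p$-state $x'$. By (7) and (8),
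$$\mathcal E(x')-\mathcal E(x)=4\sum_{f\in X}x'(f)(M'x')(f)-4\sum_{f,f'\in X}M'_{ff'}x'(f)x'(f')\ge2\lambda|X|.\tag{10}$$

**Choice of answers.** Fix a commitment with $|W|\ge2$. For each $p$, split $W\setminus Z_{c(p)}$ into two classes by the sign of $\widehat x(f)e_p(f)$. Let $\pi(p)$ be the size of the smaller class.

For distinct $f,f'\in W$, the function $f+f'$ is nonconstant of degree at most two. It therefore takes each value on at least a quarter of the points. At most an eighth of the points have $f$ or $f'$ in $Z_{c(p)}$. So the pair lies in opposite classes with probability at least $1/8$ over $p$. By averaging, some $p^\star$ has $\pi(p^\star)(|W|-1)\ge\binom{|W|}2/8$, that is, $\pi(p^\star)\ge|W|/16$. Find it by enumeration and let $b$ be its indicator vector.

Suppose $\chi(\mathbf q)=b$, and let $x$ obey the commitment. If $x$ is far from every $\pm e_p$, apply (9). If it is close to $\pm e_p$ with $p\ne p^\star$, apply (10) and (5). If it is close to $\pm e_{p^\star}$, apply (10) with $|X|\ge\pi(p^\star)$. Thus AIR is at least
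$$L=\min\{\gamma n,\ \lambda|W|/16\}$$
for a rational constant $\gamma=\gamma(\alpha)>0$. After clearing denominators, Theorem 3.2 gives instances with $U\ge L$ for all these commitments. The remaining inequalities are unaffected by this scaling.

Weighted degrees are at most $4+O(\zeta)\le5$, so $U_W^{\rm cheap}\le5|W|/2$. This proves part 1 for small $\delta$. If $|W|\le\min\{\lambda^2,16\gamma/\lambda\}\,n$, then $U\ge\lambda|W|/16>0$, and (7) gives
$$C_W\le5\lambda^2|W|\le80\lambda U\le\alpha U.$$
This proves part 2. □

### A.5 Tightness proofs

*Proof of Proposition 5.1.* For an independent set $J$, put $R=V\setminus(J\cup N(J))$. The verifier accepts the bound $|J|-1$ if it is shown either

(a) a vertex $v\in N(J)$ with no neighbor in $R$, or

(b) an independent set $Y\not\supseteq J$ with $|Y|\ge|J|+|R|$.

The regret is $\mathrm{mis}(G)-\mathrm{mis}(G-J)$. It is at most $|J|-1$ if some maximum independent set omits a vertex of $J$. Suppose instead that all of them contain $J$, and let $S$ be one. Then $S\subseteq J\cup R$, so (b) is impossible. Under (a), the set $(S\setminus J)\cup\{v\}$ is independent and avoids $J$. The verifier is therefore safe.

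To find $J$, take a maximum independent set $Y$ and start with one vertex outside it. While $G[R]$ has a vertex of degree more than $\sqrt n$, add that vertex to $J$ and update $R$. This happens at most $\sqrt n$ times.

If $G[R]$ is now edgeless, then $J\cup R$ is independent and $Y$ satisfies (b). Otherwise choose a non-isolated vertex $v$ of $G[R]$, and add to $J$ a maximal independent subset of $N(v)\cap R$. This adds at most $\sqrt n$ vertices and makes $v$ satisfy (a). □

*Proof of Proposition 5.2.* The witness consists of an assignment obeying the commitment and a rational feasible dual solution of the standard semidefinite relaxation. Their difference in value, rounded down, is a safe bound.

Hyperplane rounding attains at least $0.878$ times the relaxation value, for equality and inequality edges alike (Goemans & Williamson, 1995). Hence every restriction of an optimal assignment has $U\le0.14\,\mathrm{OPT}$. For a uniformly random region of size $k=\lceil0.38n\rceil+1\le n$,
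$$\mathbb E\,C_W=\frac{k(k-1)}{n(n-1)}\,\mathrm{OPT}\ge0.1444\,\mathrm{OPT}.$$
Some region therefore has $C_W>U$, which is the gate condition at $\alpha=1/2$. □

*Proof of Proposition 5.3.* Guess a feasible solution obeying $T$. The statement that no unrestricted solution is better by more than $u$ lies in coNP, and hence in NP/poly. Such a solution exists exactly when $\mathrm{AIR}_I(T)\le u$. □
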